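# Minimax Regret for Treatment Rules under Proportional Hazards Censoring with Unrestricted Covariate Effects and a Rough Baseline

Claude

*Autonomous unpublished manuscript*

## Summary

Doubly robust methods for learning a treatment rule from censored data need one of two working models to be correct. We study what can be achieved in a randomized trial when neither model describes the covariate effects. Censoring follows proportional hazards, with cumulative baseline hazard $\Lambda$ and a relative risk that is bounded above and below but otherwise arbitrary. Survival curves depend arbitrarily on the covariates, and their $j$th time derivatives are bounded by $B^j(j!)^\sigma$. The treatment effect has geometric noise exponent $q$. If $\Lambda$ is a polynomial, no method is uniformly consistent. If $\Lambda$ is known, and is a smooth function plus any positive multiple of a $k$-fold integrated Brownian path, then for almost every path that gives a valid baseline the minimax regret is

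$$n^{-q/(2\kappa q+1)+o(1)},\qquad \kappa=1+(k+\tfrac12)\max(\sigma-1,0).$$

For these baselines, the exponent available without censoring is therefore attainable exactly when $\sigma\le1$, that is, when survival is uniformly analytic in time. In that case a polynomial rate is attainable without knowing $\Lambda$, given a bound on its slope and survival probabilities bounded away from zero. The main tool is a polynomial inequality on the graph of integrated Brownian motion.

**Keywords:** Censored data; Double robustness; Individualized treatment rule; Minimax lower bound; Pluripolar set.

## 1. Introduction

An individualized treatment rule chooses a treatment from a patient's baseline characteristics. When the outcome is a survival time, the characteristics that predict survival often predict dropout as well, and a rule that ignores this can favour the wrong treatment. Zhao et al. (2015) combined outcome weighted learning with working models for survival and for censoring. Their Theorem 1 bounds the regret by terms that vanish with the sample size, plus a bias term that is zero if either model is correct. They also considered an example in which the data follow Cox models with complex covariate effects, so that working models with linear regressors are wrong. When both are wrong, the bias term need not vanish. We ask whether any method can remove it.

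Later guarantees, such as those of Cui et al. (2017), Díaz et al. (2018) and Sandqvist (2024), allow flexible estimators but still require a conditional distribution to be learned. Robins & Ritov (1997) showed that in general missing data problems uniform consistency is impossible when both nuisance functions are unrestricted. The structure-agnostic lower bounds of Balakrishnan et al. (2023) and Jin & Syrgkanis (2025) show, for many functionals, that the product of the two nuisance errors cannot be avoided. Unrestricted covariate effects act like unobserved frailties, and dependent competing risks are not identified in general (Tsiatis, 1975). The closest positive results are those of Heckman & Honoré (1989) and Abbring & van den Berg (2003). They obtain identification by modelling both risks and using regressors that vary independently of the frailties.

We show that irregularity of the censoring baseline in time can take the place of a covariate model. We assume proportional hazards for censoring only, and smoothness in time for survival. For polynomial baselines, the bias term cannot be removed by any method. For almost every known baseline of integrated Brownian type it can be removed, and we find the exact minimax exponent. For analytic survival curves bounded away from zero, we also obtain a polynomial rate when such a baseline is unknown.

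The source of information is similar in spirit to that of a regression kink design (Card et al., 2015), but must be used at all time scales. This requires showing that a polynomial in two variables cannot be too small on the graph of the baseline. Diederich & Fornæss (1982) constructed a smooth curve with this property, known as non-pluripolarity, and Coman et al. (2005) showed that quasianalytic graphs lack it. We prove it for integrated Brownian motion, by iterating a doubling index in the manner of Logunov & Malinnikova (2018). The lower bounds combine the random partitions of Robins & Ritov (1997) with a form of moment matching (Lepski et al., 1999).

## 2. Methodology

### 2·1. Value function and censoring model

Let $X\in[0,1]^d$ denote the covariates and $A\in\{-1,1\}$ the treatment. The randomization probability $\pi(a;x)$ is known and bounded away from zero. The survival time $\tilde T$ and censoring time $C$ are independent given $(A,X)$. The study ends at time 1, and $T=\min(\tilde T,1)$. We observe $n$ independent copies of $(X,A,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=I(T\le C)$.

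Write $S(t\mid a,x)=\mathrm{pr}(\tilde T>t\mid A=a,X=x)$. The value of a rule $\mathcal D$ and the treatment effect are

$$V(\mathcal D)=E\int_0^1S\{t\mid\mathcal D(X),X\}\,dt,\qquad f^*(x)=\int_0^1\{S(t\mid1,x)-S(t\mid-1,x)\}\,dt .$$

The optimal rule is $\mathcal D^*=\mathrm{sign}(f^*)$, and the regret of $\mathcal D$ is $V(\mathcal D^*)-V(\mathcal D)$.

Fix $B>1$. Throughout, we assume that

$$\mathrm{pr}(C>t\mid A=a,X=x)=\exp\{-v(a,x)\Lambda(t)\},\qquad 0\le t\le1. \tag{1}$$

Here $\Lambda$ is continuous and strictly increasing with $\Lambda(0)=0$, and $v$ is any measurable function with values in $[1/B,B]$.

### 2·2. Outcome weighted learning without working models

For a treatment $a$ and a set $Q$ of covariate values, define

$$F(t,w)=E\{S(t\mid a,X)e^{-v(a,X)w}\mid X\in Q\}. \tag{2}$$

The proportion still at risk at time $t$ is $F\{t,\Lambda(t)\}$, whereas the mean survival time is $\int_0^1F(t,0)\,dt$. We must therefore extrapolate $F$ from the graph of $\Lambda$ to the line $w=0$. If $\Lambda$ is as smooth as $F$, multiples of $\{w-\Lambda(t)\}^2$ are invisible in the data. If $\Lambda$ is less smooth, such perturbations are not available.

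For a polynomial $P$ in two variables, let $|P|_1$ be the sum of the absolute values of its coefficients. For a continuous function $h$ on $[0,1]$, let $\Theta(h)\in[1,\infty]$ be the smallest constant such that

$$|P|_1\le\Theta(h)^M\max_{0\le s\le1}|P\{s,h(s)\}| \tag{3}$$

for every $M\ge1$ and every complex polynomial of total degree at most $M$. We set $\Theta(h)=\infty$ if there is no such constant.

Fix an integer $k\ge1$ and put $\alpha=k+1/2$. For $h\in C^k[0,1]$ and integers $0\le i<m$, let $p_{m,i}$ be the Taylor polynomial of $h$ of degree $k$ at $i/m$. The magnified remainder is

$$h_{m,i}(s)=m^\alpha(h-p_{m,i})\{(i+s)/m\},\qquad 0\le s\le1 .$$

Taking $h=\Lambda$, and given positive integers $m$, $J$ and $N\le M$, we estimate a rule as follows.

*Step 1.* Let $I_i=[i/m,(i+1)/m]$. For a real polynomial $P(s,y)=\sum_jP_j(s)y^j$, put

$$\Phi_i(P)=\int_{I_i}\sum_{j\le N}P_j(mt-i)\{-m^\alpha p_{m,i}(t)\}^j\,dt .$$

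*Step 2.* Find a signed measure $\mu_i$ on $I_i$, of least total variation, such that for all real $P$ of degree at most $2M$,

$$\int P\{mt-i,\Lambda_{m,i}(mt-i)\}\,d\mu_i(t)=\Phi_i(P).$$

*Step 3.* Let $\mu=\sum_i\mu_i$, and give each subject the weight $W=\mu([0,Y])$.

*Step 4.* Divide $[0,1]^d$ into $J^d$ equal cubes. On each cube, let $\hat{\mathcal D}$ be the sign of the sum of $WA/\pi(A;X)$ over the subjects in that cube.

Step 4 minimizes the weighted misclassification error among rules that are constant on the cubes. The weights do not involve the covariates.

### 2·3. Estimation with an unknown baseline

When $\Lambda$ is unknown, take $J=\lceil n^{1/(2d)}\rceil$. For each cube $Q$ and treatment $a$, average

$$\frac{I(A=a,\,Y\ge t)}{\pi(a;X)},\qquad \frac{I(A=a,\,Y<t,\,\Delta=1)}{\pi(a;X)}$$

over the subjects in $Q$, using zero if there are none. With subscripts denoting partial derivatives, these averages estimate

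$$F\{t,\Lambda(t)\},\qquad -\int_0^tF_1\{s,\Lambda(s)\}\,ds. \tag{4}$$

Choose $(\tilde F,\tilde\Lambda)$ to minimize, to within $1/n$, the supremum distance between (4) and these averages. Here $\tilde\Lambda$ ranges over nondecreasing $B$-Lipschitz functions vanishing at zero. The function $\tilde F$ ranges over mixtures of functions $S(t)e^{-vw}$, where $v\in[1/B,B]$ and $S$ is a survival curve with $S(0)=1$, $S(1)\ge1/B$ and $|S^{(j)}|\le B^jj!$. On $Q$, recommend the treatment with the larger value of $\int_0^1\tilde F(t,0)\,dt$.

## 3. Theoretical Results

We use two assumptions in addition to (1).

**Assumption 1.** For a given $\sigma\ge0$ and all $(a,x)$, we have $S(0\mid a,x)=1$ and $|\partial_t^jS(t\mid a,x)|\le B^j(j!)^\sigma$ for $j\ge1$ and $0\le t\le1$.

**Assumption 2.** Let $\ell(x)$ be the distance from $x$ to the set on which $f^*$ has the strictly opposite sign, with $\ell(x)=\infty$ if that set is empty. For a given $q\in(0,\infty)$,

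$$E[\exp\{-\ell(X)^2/t\}\,|f^*(X)|]\le Bt^{qd/2},\qquad t>0 .$$

Assumption 1 does not relate the curves of different patients, and allows hazards to cross. The case $\sigma=0$ contains the absorption times of all time-homogeneous Markov chains with exit rates at most $B/2$. The case $\sigma=1$ is uniform analyticity. The Gevrey classes $\sigma>1$ also allow effects that switch on smoothly at patient-specific times.

Assumption 2 is the geometric noise condition of Steinwart & Scovel (2007), as used by Zhao et al. (2015). The latter divide $f^*$ by the average of the two conditional means. Under Assumption 1 this average lies in $[1/(2B),1]$, so only the constant changes.

Define the minimax regret

$$R_n(\Lambda)=\inf_{\hat{\mathcal D}}\sup E\{V(\mathcal D^*)-V(\hat{\mathcal D})\}.$$

The supremum is over all laws that satisfy Assumptions 1 and 2, and (1) with baseline $\Lambda$. The infimum is over all procedures, which may use $\Lambda$, $B$, $\sigma$ and $q$. Put

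$$\rho(\alpha,\sigma)=\frac{q}{2\kappa q+1},\qquad\kappa=1+\alpha\max(\sigma-1,0).$$

Our first result gives lower bounds for deterministic baselines. All proofs are in the Appendix.

**Theorem 1.**

(a) *For every $\Lambda$ and every $\sigma\ge0$, there is $c>0$ such that, for all large $n$,*
$$R_n(\Lambda)\ge n^{-q/(2q+1)}\exp(c\log n/\log\log n).$$

(b) *If $\sigma>1$ and $\Lambda$ is Hölder of non-integer order $\alpha'>0$, then $R_n(\Lambda)\ge n^{-\rho(\alpha',\sigma)-o(1)}$.*

(c) *If $\Lambda$ is a polynomial, then $\inf_nR_n(\Lambda)>0$ for every $\sigma\ge0$. This remains true over laws under which the same treatment is optimal for all patients.*

To match these bounds, let $Z$ be the $k$-fold integral from zero of a standard Brownian motion $\beta$, and let

$$\Lambda=\Lambda_0+\varepsilon Z,\qquad \Lambda_0\in C^{k+1}[0,1],\quad\Lambda_0(0)=0,\quad\varepsilon>0. \tag{5}$$

The path is drawn once. It is shared by all subjects and does not change with $n$.

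**Lemma 1.** *For almost every path in (5), $\Theta(\Lambda)<\infty$, and there is a constant $K$ such that $\max_{0\le i<m}\Theta(\Lambda_{m,i})\le(\log m)^K$ for all large $m$.*

The main result gives the exact exponent.

**Theorem 2.** *For almost every path in (5) for which $\Lambda$ is strictly increasing, and for all $B>1$, $\sigma\ge0$, $q>0$ and $d\ge1$,*

$$R_n(\Lambda)=n^{-\rho(k+1/2,\,\sigma)+o(1)} .$$

*With suitable tuning, the method of §2·2, which uses $\Lambda$, attains any smaller exponent.*

Polynomial rates do not require knowledge of the baseline when survival is analytic.

**Theorem 3.** *Let $\sigma\le1$. Suppose that $\Lambda$ is $B$-Lipschitz and $\Theta(\Lambda)<\infty$. There are $K,c>0$, depending on $\Lambda$, such that the method of §2·3 has expected regret at most $Kn^{-c}$, uniformly over laws satisfying (1), Assumptions 1 and 2, and $S(1\mid a,x)\ge1/B$.*

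**Remark 1.** Without censoring, Step 4 with $W=T$ has regret $O\{n^{-q/(2q+1)}\}$, by (A5) below. For $\sigma\le1$, Theorem 2 recovers this exponent with no model for either covariate effect. Theorem 1(a) shows that the factor $n^{o(1)}$ cannot be replaced by a power of $\log n$, whatever the baseline.

**Remark 2.** When one working model is correct, the rate stated by Zhao et al. (2015) is no faster than $n^{-2q/\{(4+p)q+2+(2-p)(2+\delta)\}}$, where $0<p\le2$ and $\delta>0$. Its exponent is strictly smaller than $q/(2q+1)$. In the setting of Theorem 2 with $\sigma\le1$, their bias term can thus be removed and the rest of their bound improved by a power of $n$.

## 4. Examples

Case 1 of the simulations of Zhao et al. (2015) has censoring baseline $\Lambda(t)=t^2$. Its survival curves have the form $\exp(-ut^2)$ with $u$ bounded, and satisfy Assumption 1 with $\sigma=1$ for large enough $B$. By Theorem 1(c), no method is uniformly consistent over our model at this baseline.

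Now take $\Lambda(t)=t^2+\varepsilon Z(t)$ with $k\ge2$. This is strictly increasing whenever $\varepsilon\max|\beta|<2$, because $|Z'(t)|\le t\max|\beta|$. By Theorem 2, the minimax regret for $\sigma=1$ is $n^{-q/(2q+1)+o(1)}$. A perturbation that is arbitrarily small, together with any fixed number of its derivatives, takes the problem from inconsistency to the uncensored exponent.

For $\sigma>1$, smoother baselines are worse. With $\Lambda_0(t)=t$ and $\sigma=2$, the exponent is $q/(5q+1)$ for $k=1$ and $q/(7q+1)$ for $k=2$.

## 5. Discussion

Double robustness protects against dependent censoring through knowledge of how the covariates act. Our results show that structure in time alone can give the same exponent, and they identify analyticity as the threshold for this within the Gevrey scale.

The results describe what is possible asymptotically and are not a recommendation for trials of ordinary size. The $o(1)$ terms decay slowly, the constant in Lemma 1 comes from a compactness argument, and the method relies on (1) holding exactly. We have not determined the optimal exponent for an unknown baseline; Theorem 3 shows only that it is positive under the conditions stated there.

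## Appendix

Write $L=\log n$, and let $\|\cdot\|$ denote the supremum norm of a function on $[0,1]$ or the total variation norm of a measure. The positive constants $K$ and $c$ may change from line to line. They may depend on the baseline and the fixed parameters, but not on $n$, $S$ or $v$. We often use the fact that if $N\sim\lambda L/\log L$, then $K^N=n^{o(1)}$, while $N!$ and $N^N$ are both $n^{\lambda+o(1)}$.

### Proof of Theorem 1

All three parts follow from one construction.

**Lemma A1.** *There are constants $K_0,c_0>0$ with the following property. Let $N\ge2$ be even. Let $p$ be a smooth function such that, on $[0,1]$,*

$$|\partial_t^j\{tp(t)^l\}|\le G(j!)^\sigma\qquad(j\ge0,\ 0\le l\le N).$$

*For $0<\gamma\le G^{-1}(K_0N)^{-N-1}$, put*

$$\delta=\gamma\int_0^1tp(t)^N\,dt,\qquad \zeta=\gamma N(1+\|p'\|+\|p-\Lambda\|)\,\|p-\Lambda\|^{N-1}.$$

*If an integer $J\ge1$ satisfies $\delta\le c_0J^{-qd}$ and $nJ^{-d}\zeta^2\le c_0$, then $R_n(\Lambda)\ge2^{-d-2}\delta$.*

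*Proof.* Let $b_0=B-1/B$. Let $g$ be the density of $1/B$ plus the sum of $N+2$ independent uniform variables on $[0,b_0/(N+2)]$. Then $g\in C^N(\mathbb R)$ is supported on $[1/B,B]$, and $|g^{(j)}|\le(KN)^{j+1}$ for $j\le N$. Define

$$\xi(t,v)=\gamma b_0t\sum_{j=0}^N\binom Nj(-1)^jp(t)^{N-j}g^{(j)}(v),\qquad\bar\xi(v)=\int_0^1\xi(t,v)\,dt.$$

If $K_0$ is large enough, $|\partial_t^j\xi|\le(j!)^\sigma/16$ for all $j\ge0$. For $U$ uniform on $[1/B,B]$, integration by parts gives

$$H(t,w):=E\{\xi(t,U)e^{-Uw}\}=\gamma t\{p(t)-w\}^N\int g(v)e^{-vw}\,dv. \tag{A1}$$

In particular $E\bar\xi(U)=\delta$. Moreover, $H$, $H_1$ and $H_2$ are bounded in absolute value by $K\zeta$ on the graph of $\Lambda$.

Let $X$ be uniform. Divide $[0,1]^d$ into $J^d$ equal cubes, and call the concentric cube of half the side length the core of each. Let $\omega(x)$ be an independent random sign on each core, and zero elsewhere. Independently, let $U(x)$ be an independent copy of $U$ on each cell of a partition into sets of volume at most $\epsilon$. Set $v(1,x)=U(x)$, $v(-1,x)=1$, and

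$$S(t\mid1,x)=1-t/2+\omega(x)\xi\{t,U(x)\},$$

$$S(t\mid-1,x)=1-t/2+2t\,\omega(x)[\bar\xi\{U(x)\}-\delta].$$

These curves start at 1, have slopes in $[-3/4,-1/4]$ and satisfy Assumption 1. The treatment effect is exactly $f^*=\delta\omega$. Since the cores are at least $1/(2J)$ apart, the expectation in Assumption 2 is at most

$$\delta\exp\{-1/(4J^2t)\}\le K\delta J^{qd}t^{qd/2}.$$

Hence Assumption 2 holds if $c_0$ is small.

With probability at least $1-n^2\epsilon$, no two subjects share a cell of the fine partition. Given $\omega$, the law of the sample is therefore within $n^2\epsilon$ in total variation of $P_\omega^n$, where $P_\omega$ draws a fresh $U$ for each subject. The regret of a rule depends only on $\omega$. Letting $\epsilon\to0$, it suffices to bound the average regret under $P_\omega^n$.

Under $P_\omega$, the law in arm $-1$ does not depend on $\omega$. In arm 1, given $X=x$, consider the density of observed events with respect to $dt$, the density of censorings with respect to $d\Lambda$, and the mass at $Y=1$. All three are bounded below by a positive constant. They depend on $\omega$ only through the respective additive terms

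$$-\omega(x)H_1\{t,\Lambda(t)\},\qquad-\omega(x)H_2\{t,\Lambda(t)\},\qquad\omega(x)H\{1,\Lambda(1)\}.$$

Changing one sign thus changes $P_\omega$ by at most $KJ^{-d}\zeta^2$ in squared Hellinger distance. For small $c_0$, it changes $P_\omega^n$ by at most $1/2$ in total variation. At each point of a core, every procedure therefore chooses the wrong treatment with average probability at least $1/4$. The cores have total volume $2^{-d}$ and each error costs $\delta$. ∎

If $\delta\to0$, we may take $J=\lfloor(c_0/\delta)^{1/(qd)}\rfloor$. The lemma then applies for large $n$ provided that

$$n\delta^{1/q}\zeta^2\to0. \tag{A2}$$

*Part (a).* Put $\lambda=\Lambda(1/2)$ and $\rho=q/(2q+1)$. Fix a polynomial $p$ with $\|p-\Lambda\|\le\lambda/3$. Then $p\ge2\lambda/3$ on $[1/2,1]$, so

$$\delta\ge(3/8)\gamma(2\lambda/3)^N,\qquad\zeta\le KN2^{-N}\delta .$$

The polynomials $tp^l$ have degree at most $KN$ and coefficient norm at most $K^N$, so we can take $G=\exp(KN\log N)$. Let $N=2\lceil c_1L/\log L\rceil$. For small $c_1$, the largest permitted $\gamma$ gives $\delta\ge n^{-\rho/2}$. We can therefore decrease $\gamma$ until $\delta=(3^N/n)^\rho$. Since $2+1/q=1/\rho$, the left side of (A2) is at most $KN^2(3/4)^N$, which tends to zero. This proves (a).

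*Part (b).* Extend $\Lambda$ to a $2\pi$-periodic function of the same Hölder order. By Jackson's theorem, there is a trigonometric polynomial $p$ of degree at most $m$ that is uniformly within $Km^{-\alpha'}$ of the extension. Bernstein's inequality gives $\|p'\|\le Km$ and

$$|\partial_t^j(tp^l)|\le K^N(2mN)^j\qquad(l\le N).$$

Since $z^j\le(j!)^\sigma\exp(\sigma z^{1/\sigma})$ for $z>0$, we can take $G=K^N\exp\{\sigma(2mN)^{1/\sigma}\}$.

Fix $\rho'>\rho(\alpha',\sigma)$. Take $m=\lceil L^{\sigma-1}\rceil$, an even $N\sim\rho'L/\log L$, and the largest permitted $\gamma$. Then $(mN)^{1/\sigma}=o(L)$, so $G=n^{o(1)}$ and $\gamma=n^{-\rho'+o(1)}$. The integral $\int tp^N$ lies between $c^N$ and $K^N$. With $\kappa'=1+\alpha'(\sigma-1)$, we obtain

$$\delta=n^{-\rho'+o(1)},\qquad\zeta\le n^{-\rho'\kappa'+o(1)} .$$

Condition (A2) holds because $\rho'(2\kappa'+1/q)>1$. Letting $\rho'$ decrease to $\rho(\alpha',\sigma)$ proves (b).

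*Part (c).* Take $p=\Lambda$, $N=2$, $J=1$ and a small fixed $\gamma$. Then $G$ is finite, $\zeta=0$, and $\delta>0$ does not depend on $n$. There is only one core, so $f^*$ does not change sign. ∎

### Proof of Lemma 1

Let $\mathbb D(z,r)$ be the closed polydisc in $\mathbb C^2$ with centre $z$ and both radii equal to $r$. We use three facts about plurisubharmonic functions on a connected open set that are not identically $-\infty$. For the first two, see Hörmander (1994, Chs. 3–4); the third is due to Siu (1974).

1. The maximum of $\varphi$ on $\mathbb D(z,r)$ is a convex function of $\log r$. Its ratio to $\log r$ converges as $r\to0$ to the Lelong number $\nu(\varphi,z)$.
2. A sequence of nonpositive plurisubharmonic functions either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a plurisubharmonic function.
3. For $\eta>0$, the set $\{z:\nu(\varphi,z)\ge\eta\}$ is a proper analytic subset.

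*Step 1: the graph of $Z$ almost avoids every analytic set.* Fix $s\in(0,1)$. The proportion of $u\in(0,1/j)$ with $|\beta(s+u)-\beta(s)|\le u^{3/4}$ has mean tending to zero as $j\to\infty$. By Fatou's lemma and Fubini's theorem, almost surely its lower limit is zero for almost every $s$. A path with this property cannot agree with a continuously differentiable function on a set of positive measure, since the proportion would tend to one at density points of that set.

By inner regularity, choose a compact set $\mathcal K\subset C^k[0,1]$ of $k$-fold integrals of such paths, with $\mathrm{pr}(Z\in\mathcal K)\ge7/8$.

Let $h\in\mathcal K$, and let $g\not\equiv0$ be holomorphic on a ball. We claim that the set of $s$ with $g\{s,h(s)\}=0$ is null. Suppose otherwise. Every zero of $g$ has finite order. After replacing $g$ by one of its partial derivatives, we may therefore assume that $g=0$ and $\nabla g\ne0$ at $\{s,h(s)\}$ for a set of $s$ of positive measure. At density points of this set, $g_1+g_2h'=0$, so $g_2\ne0$. By the implicit function theorem, $h$ agrees with an analytic function on a set of positive measure. Their derivatives up to order $k$ then agree almost everywhere on that set, which contradicts the choice of $\mathcal K$.

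*Step 2: polynomials are not too small near most points of the graph.* Put $R=3+\sup_{h\in\mathcal K}\|h\|$ and $\eta=1/\{4(k+1)\log R\}$. For a nonconstant polynomial $P$, define

$$a(P)=\log\max_{\mathbb D(0,1)}|P|,\qquad D(P)=\log\max_{\mathbb D(0,R)}|P|-a(P)>0,$$

$$\varphi_P=\{\log|P|-a(P)\}/D(P)-1 .$$

Then $\varphi_P\le0$ on $\mathbb D(0,R)$, and its maximum on $\mathbb D(0,1)$ is $-1$. Given $h\in\mathcal K$ and an integer $b$, let $z_i=\{i/b,h(i/b)\}$. Call $i\in\{0,\ldots,b-1\}$ good if

$$\max_{\mathbb D(z_i,b^{-k-1})}\varphi_P\ge-\eta(k+1)\log b .$$

We claim that for all large $b$, uniformly in $h\in\mathcal K$ and $P$, more than half of the indices are good.

Otherwise there are counterexamples $(b_j,h_j,P_j)$ with $b_j\to\infty$. By compactness and fact 2, we may assume that $h_j\to h\in\mathcal K$ and that $\varphi_{P_j}\to\varphi$ in $L^1_{\rm loc}$ on the interior of $\mathbb D(0,R)$. By fact 3 and Step 1, for almost every $s$ the point $z=\{s,h(s)\}$ has $\nu(\varphi,z)<\eta$. For such $s$, choose $r<1/2$ with $\max_{\mathbb D(z,r/2)}\varphi>\eta\log r$.

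For all large $j$, we have $\max_{\mathbb D(z,3r/4)}\varphi_{P_j}>\eta\log r$. Indeed, the reverse inequality along a subsequence would pass to $\varphi$ almost everywhere, and then everywhere on $\mathbb D(z,r/2)$ by the submean inequality. With $i=\lfloor b_js\rfloor$, the point $z_i$ on the graph of $h_j$ tends to $z$. Hence, eventually,

$$\max_{\mathbb D(z_i,r)}\varphi_{P_j}>\eta\log r .$$

Since $\varphi_{P_j}\le0$ on $\mathbb D(z_i,1)$, convexity extends this inequality to every smaller radius. Thus $\lfloor b_js\rfloor$ is eventually good for almost every $s$. By dominated convergence the proportion of good indices tends to one, a contradiction.

*Step 3: magnifying at a good index halves $D$.* The polynomial automorphism

$$T_i(s,y)=\left(\frac{i+s}b,\ p_{b,i}\Big(\frac{i+s}b\Big)+b^{-\alpha}y\right)$$

maps the graph of $h_{b,i}$ into the graph of $h$. For all large $b\ge R^2$, uniformly in $h\in\mathcal K$,

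$$\mathbb D(z_i,b^{-k-1})\subset T_i\mathbb D(0,1),\qquad T_i\mathbb D(0,b^{1/2})\subset\mathbb D(z_i,1).$$

Both inclusions hold because the coefficients of $p_{b,i}$ are bounded and $\alpha=k+1/2$. For large $b$, the map $T_i$ also sends $\mathbb D(0,R)$ into itself with Lipschitz constant at most $1/2$.

Let $i$ be good, and let $\chi(r)$ be the maximum of $\varphi_P\circ T_i$ on $\mathbb D(0,r)$. The inclusions give $\chi(1)\ge-\eta(k+1)\log b$ and $\chi(b^{1/2})\le0$. By convexity,

$$\chi(R)-\chi(1)\le2\eta(k+1)\log R=1/2 .$$

Since $\eta(k+1)\le1$, it follows that

$$D(P\circ T_i)\le D(P)/2,\qquad a(P\circ T_i)\ge a(P)-D(P)\log b. \tag{A3}$$

*Step 4: iteration.* Fix $b$ large enough for Steps 2 and 3, and so that a binomial $(b,3/4)$ variable is below $b/2$ with probability at most $1/8$. Let $\mathcal K_0=\mathcal K$. Let $\mathcal K_{l+1}$ consist of those $h\in\mathcal K$ for which at least half of the $h_{b,i}$ lie in $\mathcal K_l$. These sets decrease with $l$.

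By Brownian scaling, $Z_{b,0},\ldots,Z_{b,b-1}$ are independent copies of $Z$. Induction and a union bound give $\mathrm{pr}(Z\in\mathcal K_l)\ge3/4$ for every $l$, so the intersection of these sets also has probability at least $3/4$.

Let $h$ lie in the intersection, and let $P$ be nonconstant of degree at most $M$. For any $l\ge1$, some index $i$ is good and has $h_{b,i}\in\mathcal K_{l-1}$. Replace $(h,P)$ by $(h_{b,i},P\circ T_i)$, and continue for $l$ steps in all. By (A3), the resulting composition $\mathcal T_l$ satisfies

$$a(P\circ\mathcal T_l)\ge a(P)-2D(P)\log b .$$

The set $\mathcal T_l\mathbb D(0,1)$ contains the point $\mathcal T_l(0)$ of the graph of $h$, and its diameter tends to zero. Hence

$$\log\max_s|P\{s,h(s)\}|\ge a(P)-2D(P)\log b .$$

The maximum principle on complex lines through the origin gives $D(P)\le M\log R$. Cauchy's inequalities give $|P|_1\le(M+1)^2e^{a(P)}\le4^Me^{a(P)}$. Therefore, with $\Theta_0=4\exp(2\log R\log b)$,

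$$\mathrm{pr}\{\Theta(Z)\le\Theta_0\}\ge3/4 .$$

*Step 5: all intervals at once.* For any $h\in C^k[0,1]$ and $0\le i<l$,

$$\Theta(h)\le\{Kl^\alpha(1+\|h\|_{C^k})\,\Theta(h_{l,i})\}^k. \tag{A4}$$

To see this, define $T_i$ with $l$ in place of $b$ and apply (3) to $P\circ T_i$, which has degree at most $kM$. Then substitute $T_i^{-1}$. Its two coordinates have coefficient norm at most $Kl^\alpha(1+\|h\|_{C^k})$, and $|\cdot|_1$ is submultiplicative.

With probability at least $1-4^{-l}$, one of the $l$ independent functions $Z_{l,i}$ has $\Theta\le\Theta_0$. The Gaussian tail of $\|Z\|_{C^k}$ and (A4) now give

$$\mathrm{pr}\{\Theta(Z)>Kl^{k(\alpha+1)}\}\le K4^{-l}.$$

Apply this to each $Z_{m,i}$ with $l=\lceil3\log m\rceil$. A union bound and the Borel–Cantelli lemma prove the stated bound for $Z$.

Adding a polynomial of degree at most $k$ leaves $h_{m,i}$ unchanged, and $\Theta(\varepsilon h)\le\max(1,1/\varepsilon)\Theta(h)$. By the Cameron–Martin theorem, the law of (5) is equivalent to that of $\varepsilon Z$ plus the degree-$k$ Taylor polynomial of $\Lambda_0$ at zero. The bound therefore holds almost surely for (5). Finally, (A4) gives $\Theta(\Lambda)<\infty$. ∎

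### Proof of Theorem 2

Almost surely, $\Lambda$ is Hölder of every order below $\alpha$. The lower bound follows from Theorem 1(a) when $\sigma\le1$ and from Theorem 1(b) when $\sigma>1$.

For the upper bound, fix a path for which Lemma 1 holds. The models increase with $\sigma$, so we may assume that $\sigma\ge1$. Write $\rho=\rho(\alpha,\sigma)$, fix $\eta\in(0,1)$, and take

$$m=\lceil L^{\sigma-1+\eta}\rceil,\qquad N=\lceil\rho L/\log L\rceil,\qquad M=\lceil\lambda L/\log L\rceil,\qquad\lambda=\rho(\kappa+\alpha\eta)/\eta .$$

*Size of the weights.* The polynomials $p_{m,i}$ have uniformly bounded coefficients, so

$$|\Phi_i(P)|\le m^{-1}(Km^\alpha)^N|P|_1 .$$

By (3) and the Hahn–Banach and Riesz theorems, the measure $\mu_i$ exists for large $n$ and satisfies $\|\mu_i\|\le m^{-1}(Km^\alpha)^N\Theta(\Lambda_{m,i})^{2M}$. Lemma 1 gives $\max_i\Theta(\Lambda_{m,i})^{2M}=n^{o(1)}$. Hence

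$$|W|\le\sum_i\|\mu_i\|\le n^{\rho(\kappa-1+\alpha\eta)+o(1)} .$$

*Bias of the weights.* Fix $(a,x)$ and suppress it in $S$ and $v$. By Fubini's theorem,

$$E(W\mid a,x)=\sum_i\int S(t)e^{-v\Lambda(t)}\,d\mu_i(t).$$

On $I_i$, write $p=p_{m,i}$ and $u=Se^{-vp}$. Cauchy's inequalities bound the $j$th derivative of $e^{-vp}$ by $Kj!$. Leibniz's rule then gives $|u^{(j)}|\le K(2B)^j(j!)^\sigma$. Let $u_M$ be the Taylor polynomial of $u$ of degree $M$ at $i/m$. For large $n$ we have $M+1\le L$, so on $I_i$,

$$|u-u_M|\le K\{2B(M+1)^{\sigma-1}/m\}^{M+1}\le n^{-\lambda\eta+o(1)} .$$

Let $e_M(z)=\sum_{j\le M}z^j/j!$, and define the polynomial

$$P(s,y)=u_M\{(i+s)/m\}\,e_M(-vm^{-\alpha}y),$$

which has degree at most $2M$. At the point $\{mt-i,\Lambda_{m,i}(mt-i)\}$ it equals $u_M(t)\,e_M[-v\{\Lambda(t)-p(t)\}]$. This differs from $S(t)e^{-v\Lambda(t)}$ by at most $n^{-\lambda\eta+o(1)}$, because $e_M$ approximates the exponential on bounded sets to within $n^{-\lambda+o(1)}$. On the other hand,

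$$\Phi_i(P)=\int_{I_i}u_M(t)\,e_N\{vp(t)\}\,dt,$$

and this integrand differs from $ue^{vp}=S$ by at most $n^{-\lambda\eta+o(1)}+n^{-\rho+o(1)}$. Using the defining property of $\mu_i$ and summing over $i$, we obtain, uniformly in $(a,x)$,

$$|E(W\mid a,x)-E(T\mid a,x)|\le\Big(1+\sum_i\|\mu_i\|\Big)n^{-\lambda\eta+o(1)}+n^{-\rho+o(1)}\le n^{-\rho+o(1)} .$$

*Regret.* For each cube $Q$, let $\theta_Q=E\{f^*(X)I(X\in Q)\}$. The rule equal to $\mathrm{sign}(\theta_Q)$ on $Q$ incurs regret only on cubes where $f^*$ takes both signs. On those cubes, $\ell(x)\le d^{1/2}/J$ wherever $f^*(x)\ne0$. Assumption 2 with $t=d/J^2$ bounds this regret by $KJ^{-qd}$.

If an estimate $\hat\theta_Q$ leads to the wrong sign, the additional loss is $|\theta_Q|\le|\hat\theta_Q-\theta_Q|$. The rule equal to $\mathrm{sign}(\hat\theta_Q)$ on $Q$ therefore satisfies

$$V(\mathcal D^*)-V(\hat{\mathcal D})\le KJ^{-qd}+\sum_Q|\hat\theta_Q-\theta_Q|. \tag{A5}$$

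In Step 4 of §2·2, $\hat\theta_Q$ is the sample mean of $WA\,I(X\in Q)/\pi(A;X)$. The absolute biases of these estimates sum to at most $n^{-\rho+o(1)}$. By the Cauchy–Schwarz inequality, their standard deviations sum to at most $K\sup|W|\,(J^d/n)^{1/2}$.

Take $J=\lceil n^{\rho/(qd)}\rceil$. Since $\rho(2\kappa+1/q)=1$, we have $(J^d/n)^{1/2}\le Kn^{-\rho\kappa}$. The expected regret is therefore at most $n^{-\rho+\rho\alpha\eta+o(1)}$. As $\eta$ is arbitrary, the theorem follows. ∎

### Proof of Theorem 3

We use the following form of the two-constants theorem (Klimek, 1991, §4.5 and §§5.1–5.2). A compact set $\Gamma$ on which an inequality of the form (3) holds with a finite constant is non-pluripolar. If such a $\Gamma$ and another compact set $\Gamma'$ lie in a bounded connected open set $\Omega$, then there is $c\in(0,1]$ such that

$$\max_{\Gamma'}|g|\le\Big(\max_\Gamma|g|\Big)^c \tag{A6}$$

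for all holomorphic $g$ on $\Omega$ with $|g|\le1$. We take $\Gamma$ to be the graph of $\Lambda$, and $\Gamma'=[0,1]\times[0,B]$.

Let $(F,\Lambda)$ be the true pair for a cube and a treatment, and let $(\tilde F,\tilde\Lambda)$ be any pair allowed in §2·3. Suppose that their functions (4) differ by at most $\epsilon\le1$. Both $F$ and $\tilde F$ extend holomorphically to all complex $w$ and all $t$ within $1/(2B)$ of $[0,1]$, where they are bounded by $2e^{B|w|}$.

For $t\in[0,1]$, the function $\tilde F(t,\cdot)$ decreases from $\infty$ to 0 on the real line. We can thus define $\psi$ on $\Gamma'$ by

$$\tilde F\{t,\psi(t,w)\}=F(t,w).$$

On $\Gamma'$ we have $e^{-B^2}/B\le F\le1$. Also $\tilde F(t,w)\le e^{-w/B}$ for $w\ge0$, and $\tilde F(t,w)\ge e^{|w|/B}/B$ for $w<0$. Hence $\psi$ is uniformly bounded. On bounded real sets, $|\tilde F_2|\ge\tilde F/B$ is bounded away from zero. The holomorphic implicit function theorem therefore extends $\psi$ to a complex neighbourhood $\Omega$ of $\Gamma'$, with $|\psi_1|\le K$ there. The neighbourhood and the bound depend only on $B$. Differentiating the definition gives

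$$\psi_1(t,w)=\frac{F_1(t,w)-\tilde F_1\{t,\psi(t,w)\}}{\tilde F_2\{t,\psi(t,w)\}}. \tag{A7}$$

Closeness of the first functions in (4) implies $|\psi\{t,\Lambda(t)\}-\tilde\Lambda(t)|\le K\epsilon$. The difference $F_1\{t,\Lambda(t)\}-\tilde F_1\{t,\tilde\Lambda(t)\}$ is $K$-Lipschitz. By closeness of the second functions, its integral over any interval is at most $2\epsilon$ in absolute value. Averaging over an interval of length $\epsilon^{1/2}$ shows that the difference is at most $K\epsilon^{1/2}$.

By (A7), $|\psi_1|\le K\epsilon^{1/2}$ on $\Gamma$. Applying (A6) to $\psi_1/K$ gives $|\psi_1|\le K\epsilon^{c/2}$ on $\Gamma'$. Since $F(0,0)=\tilde F(0,0)=1$, we have $\psi(0,0)=0$, and so $|\psi(t,0)|\le K\epsilon^{c/2}$. Therefore

$$\sup_t|F(t,0)-\tilde F(t,0)|\le K\epsilon^{c/2}. \tag{A8}$$

Let the cube $Q$ have probability $p_Q$ and contain $n_Q$ subjects. The averages in §2·3 are indexed by bounded Vapnik–Chervonenkis classes, and the true pair is feasible. Given $n_Q$, the distance $\epsilon$ between the fitted and true functions (4) thus has mean at most $K(1+n_Q)^{-1/2}$.

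Apply (A5) with $\hat\theta_Q$ equal to $p_Q$ times the fitted difference in mean survival, which has the sign used by the method. Use (A8), Jensen's inequality and the binomial bound $p_QE\{(1+n_Q)^{-1}\}\le1/n$. The expected regret is at most

$$KJ^{-qd}+K\sum_Qp_QE\{(1+n_Q)^{-c/4}\}\le KJ^{-qd}+K(J^d/n)^{c/4}\le K(n^{-q/2}+n^{-c/8}).$$

This is the required polynomial rate. ∎
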